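# The Exact Value of Planning in Message-Driven Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a platform broadcasts one message per round, and the message changes the probability that each social tie produces a recruit. We determine how much can be gained, in the worst case, by choosing these messages well. The answer is a constant $\sigma$, the reciprocal of the value of a small matrix game. With $k$ messages and a multiplicative boost $\kappa$, it equals $k\kappa/(k+\kappa-1)$. On every network, independent random messages achieve in $(\sigma+\varepsilon)T$ rounds a $1-e^{-\Omega(T)}$ fraction of what the optimal adaptive policy achieves in $T$ rounds. Below $\sigma$, the guarantee collapses. It is NP-hard to distinguish $n$-node networks where almost everyone can be recruited in $T$ rounds from networks where no policy recruits more than $n^{\varepsilon}$ people in expectation in $(\sigma-\varepsilon)T$ rounds. The collapse also occurs, unconditionally and at the same constant, for policies that lack feedback and for policies that see the network only locally. Thus $\sigma$ is at once the approximation threshold, the adaptivity gap and the competitive ratio of the problem, measured in time. As a consequence, recruitment within a fixed horizon is NP-hard to approximate within $n^{1-\varepsilon}$, already with two messages and any fixed boost $\kappa>1$.

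## 1. Introduction

Public-health programs often grow by referral (Valente, 2012), and a digital platform can encourage referrals cheaply by messaging its users. Anonymous (n.d.) formalized this as *message-driven recruitment* (MDR). Ties carry labels such as family or work, and each broadcast strengthens the matching ties for one round.

That paper proves two inapproximability bounds: $(1-\varepsilon)\ln n$ for the time to reach a target, and, under the Exponential Time Hypothesis, $n^{1/(\log\log n)^c}$ for recruitment within a horizon. Both use numbers of messages and boosts that grow with the network. It also gives a guarantee for a greedy policy, which can decay exponentially in the horizon. It asks when simple policies can be trusted, and it leaves partially observed networks open.

**Case study: ten messages that double a probability.** The experiments of Anonymous (n.d.) use $k=10$ messages and boost $\kappa=2$, a regime that neither inapproximability bound covers. Here $\sigma=20/11$. A platform that knows nothing about its network and sends random messages needs about 1.82 times as long as the optimal policy, at most. We show that guaranteeing any smaller factor requires feedback, knowledge of the network beyond the current recruits, and the solution of an NP-hard problem.

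**Our approach.** We compare a policy with the optimum after giving it proportionally more time, which treats the two criteria of MDR together. The relevant factor comes from a zero-sum game in which the platform picks a message and an adversary picks a type of tie. The platform's optimal strategy is our policy. The adversary's optimal strategy gives the proportions of ties in our hard networks.

**Our contributions.**

- **Hardness:** For every finite set of tie types, with slowdown $\sigma-\varepsilon$ it is NP-hard to secure even an $n^{-1+\varepsilon}$ fraction of the optimum.
- **Limited information:** With the same slowdown, policies that lack feedback, or that see the network only locally, may recruit $O(\log n)$ people when the optimum recruits almost all $n$.
- **A matching guarantee:** Random messages attain slowdown $\sigma$ on every network and for every individual, however strongly recruitment compounds.

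Together, these results locate the exact point at which the problem passes from trivially solvable to inapproximable.

## 2. Related work

**Influence maximization and adaptivity.** Seed selection in the Independent Cascade model is submodular (Kempe et al., 2003). Under myopic feedback its adaptivity gap is at most 4 (Peng & Chen, 2019); see de Azevedo & Hennebelle (2026) for recent work on such gaps. For MDR we show that the gap in expected recruitment is $\Omega(n/\log n)$, while the gap in time is exactly $\sigma$. Measuring performance by extra time follows the speed augmentation of Kalyanasundaram & Pruhs (2000). Our upper bound uses reverse-reachable sets (Borgs et al., 2014) and is similar in spirit to the comparison of passage times by van den Berg & Kesten (1993).

**Supersequences, scheduling and codes.** Deterministic MDR on disjoint paths is the shortest common supersequence problem, whose approximability was studied by Jiang & Li (1995). Bhatia et al. (2000) prove hardness $k^{\alpha}$, for some $\alpha>0$, for the related loading-time problem on $k$ machines. Das & Sun (2025) use chains at incompatible time scales in scheduling lower bounds. Our reduction relies on parallel routes and random delays, and it already applies to recruiting one person. With deterministic edges, that task is a shortest-path computation.

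Lemma A.2 adapts known coding ideas. Words that oscillate at separated scales are due to Bukh & Ma (2014). Guruswami et al. (2020) proved them list-decodable by a variance-increment argument and concatenated them with an outer code. We extend this to fractional progress under an arbitrary response matrix. Our use of conflicting local views follows Feige et al. (1996), and Lemma A.5 is related in spirit to the list-satisfiability gap of Barto & Kozik (2022).

## 3. Model

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Time $t$ is the moment after $t$ rounds, and $(s,s']$ denotes rounds $s+1,\dots,s'$. Non-integer horizons are rounded down.

### 3.1. Message-driven recruitment

We use the repeated-attempt cascade model of Anonymous (n.d.). There is a directed graph on $n$ nodes, a set of active seeds, and a finite message set $\mathbf L\cup\{\emptyset\}$. Each edge $e$ has a probability $p_e(\ell)$ for each message $\ell$.

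In round $t$, a policy chooses $\ell_t$ based on the history. Every edge with an active tail then *fires* independently with probability $p_e(\ell_t)$, and its head becomes permanently active. Under *multiplicative boosting*, an edge with baseline $p$ has $p_e(\ell)=\min(1,\kappa p)$ if it carries label $\ell$, and $p_e(\ell)=p$ otherwise.

**Objective.** Let $\tau_v$ be the activation time of $v$. With sums over non-seed nodes, define

$$O_T(\pi)=\sum_v\Pr_\pi[\tau_v\le T],\qquad \widetilde R_T(\pi)=\sum_v\mathbb E_\pi\Big[\sum_{t=\tau_v+1}^{T}\gamma^{t-1}\Big].$$

The second quantity is the normalized active mass with discount $\gamma$. Let $\mathrm{OPT}(T)=\max_\pi O_T(\pi)$ and $T^\star(N)=\min\{T:\mathrm{OPT}(T)\ge N\}$.

### 3.2. The planning constant

A *profile* $\mathbf P$ is a finite nonempty set of edge types. A type $a$ is a nonzero vector of rational probabilities $p_a(\ell)$. Put $\bar p_a=\max_\ell p_a(\ell)$ and $r_a(\ell)=p_a(\ell)/\bar p_a$. A message with $r_a(\ell)=1$ is *best* for $a$.

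An edge is *neutral* if its probability does not depend on the message, as when it has no label. In a *$\mathbf P$-network*, every edge is neutral or has a type in $\mathbf P$.

**Definition 3.1 (Planning constant).** Define $\sigma=\sigma(\mathbf P)\ge1$ by

$$\frac1\sigma=\max_x\min_a\sum_\ell x_\ell\, r_a(\ell)=\min_y\max_\ell\sum_a y_a\, r_a(\ell).\tag{1}$$

Here $x$ and $y$ range over distributions on messages and on types. The two expressions agree by the minimax theorem.

For example, take $k$ labels, a rational boost $\kappa$, and one type per label, each with baseline in $(0,1/\kappa]$. The uniform distributions on labels are optimal for both players, so

$$\sigma=\frac{k\kappa}{k+\kappa-1}.\tag{2}$$

With additive boosts and zero baselines, $\sigma=k$.

## 4. Hardness

Fix any profile $\mathbf P$ and any $\varepsilon\in(0,1/2)$. All networks in this section are $\mathbf P$-networks with one seed. Proofs are in Appendix A.

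**Theorem 4.1 (Limited computation).** *Given an $n$-node network and a horizon $T\le n$, it is NP-hard to distinguish*

$$\text{YES: }\ \mathrm{OPT}(T)\ge(1-\varepsilon)n\qquad\text{from}\qquad\text{NO: }\ \mathrm{OPT}((\sigma-\varepsilon)T)\le n^{\varepsilon}.$$

*This holds even for acyclic networks of treewidth at most two.*

Efficient policies can be evaluated by simulation. So a polynomial-time policy that always recruits $n^{2\varepsilon-1}\mathrm{OPT}(T)$ people in expectation in $(\sigma-\varepsilon)T$ rounds would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Corollary 4.2 (Inapproximability).** *If $\sigma>1$, it is NP-hard to approximate:*

- *(A) the time to target $T^\star(N)$ within a factor $\sigma-\varepsilon$;*
- *(B) $\mathrm{OPT}(T)$ within a factor $n^{1-\varepsilon}$, and likewise $\max_\pi\widetilde R_T(\pi)$ when $\gamma$ is part of the input;*
- *(C) the least expected time $\min_\pi\mathbb E_\pi[\tau_v]$ to recruit a given node within a factor $\sigma-\varepsilon$.*

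By (2), this applies with two messages and any rational boost $\kappa>1$. The exponent for $\mathrm{OPT}(T)$ is optimal, since repeating the message most likely to produce a first recruit is an $n$-approximation.

The next two theorems allow unlimited computation. A *calendar* is a possibly random message sequence that is chosen in advance, with full knowledge of the network.

**Theorem 4.3 (No feedback).** *For all large $n$, there are a horizon $T=O(\log n)$ and an $n$-node network on which the one-step greedy policy has $O_T\ge(1-\varepsilon)n$, while every calendar has $O_{(\sigma-\varepsilon)T}=O(\log n)$. The network is a directed path with leaves attached to its last node.*

Now let the network be drawn from a known distribution. A *local* policy observes the active nodes and their outgoing edges, including the probabilities on those edges.

**Theorem 4.4 (Unknown network).** *For all large $n$, there are a horizon $T=O(\log n)$ and a distribution on $n$-node trees such that every tree has $\mathrm{OPT}(T)\ge(1-\varepsilon)n$, while every local policy has $O_{(\sigma-\varepsilon)T}=O(\log n)$ on average.*

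**Proof sketch (see Appendix A).** From the optimal $y$ in (1) we build many paths, called *letters*. Any one letter can be crossed at full speed, but in a given time window only a constant number can be crossed noticeably faster than at speed $1/\sigma$. It follows that a fast route through a sequence of letters must meet each of many constant-size sets of letters, which we call *barriers*.

A calendar fixes its barriers in advance, and random delays are likely to close one of them. For Theorem 4.1, letters encode local assignments to a formula, and each route must be consistent on a few sampled variables. If the formula is far from satisfiable, then for almost every sample, each assignment to it conflicts with an entire barrier.

## 5. A matching guarantee for a natural random policy

**Random policy.** Given a distribution $x$ on messages, the policy $\pi_x$ draws each message independently from $x$. It never observes the network or the recruits.

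**Theorem 5.1 (Guarantee for $\pi_x$).** *Let $\sigma\ge1$, and suppose every edge satisfies*

$$\sum_\ell x_\ell\,p_e(\ell)\ge\frac1\sigma\max_\ell p_e(\ell).\tag{3}$$

*Let $B_t\sim\mathrm{Bin}(t,1/\sigma)$ be independent of the process. For every policy $\pi$, node $v$ and time $t$,*

$$\Pr_{\pi_x}[\tau_v\le t]\ \ge\ \Pr_\pi[\tau_v\le B_t].\tag{4}$$

*Consequently:*

1. *$\mathbb E_{\pi_x}[\tau_v]\le\sigma\,\mathbb E_\pi[\tau_v]$.*
2. *$O_t(\pi_x)\ge\big(1-e^{-\varepsilon^2T/(2+2\varepsilon)}\big)\mathrm{OPT}(T)$ for every $\varepsilon>0$ and integer $t\ge(1+\varepsilon)\sigma T$.*
3. *$\mathbb E_{\pi_x}[\phi(\tau_v/\sigma)]\ge\mathbb E_\pi[\phi(\tau_v)]$ for every convex nonincreasing $\phi$ on $[0,\infty)$ with limit $\phi(\infty)=0$.*

**Interpreting $\sigma$.** On a $\mathbf P$-network, the optimal $x$ in (1) satisfies (3) with $\sigma=\sigma(\mathbf P)$. Part 2 therefore shows that the constant in Theorems 4.1, 4.3 and 4.4 is exact. Part 1 matches Corollary 4.2(C).

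Part 3 covers discounted active mass, because the piecewise-linear extension of $\tau\mapsto\sum_{t=\tau+1}^T\gamma^{t-1}$ is convex and nonincreasing. Since (4) holds node by node, the guarantee holds for all choices of node weights at once.

Under multiplicative boosting, uniform messages satisfy (3) with the constant (2) for arbitrary baselines and label sets. Indeed, on a labeled edge some label attains the maximum probability, and every other label attains at least $1/\kappa$ of it. So the RANDOM baseline of Anonymous (n.d.) has the best worst-case slowdown of any efficient policy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof sketch (see Appendix B).** Every policy is dominated by the process in which each edge always receives its own best message. In that process, the probability of reaching $v$ is a coverage function of the active set. For such functions, one random message yields at least a $1/\sigma$ share of the gain from one ideal round.

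## 6. Conclusion and Discussions

One constant measures the worst-case cost of lacking computation, feedback or knowledge of the network. Lacking all three costs no more than lacking one.

The lower bounds use specially built networks with weak neutral ties, and their constants grow quickly as $\varepsilon\to0$. They are compatible with greedy outperforming random messages on typical networks. They also concern fixed profiles, so they do not imply the earlier logarithmic bound for growing message sets. It remains open to find the threshold when referral chains have bounded length, or when all positive probabilities are bounded below by a constant independent of $\varepsilon$.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. Deterministic simulation in LOGSPACE. *STOC*, 1987.

Anonymous. Optimizing message-driven recruitment on networks. Manuscript under review at ICML, n.d.

Barto, L. and Kozik, M. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

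Bhatia, R., Khuller, S., and Naor, J. The loading time scheduling problem. *J. Algorithms*, 36(1), 2000.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. *SODA*, 2014.

Bukh, B. and Ma, J. Longest common subsequences in sets of words. *SIAM J. Discrete Math.*, 28(4), 2014.

Das, R. and Sun, H. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086, 2025.

de Azevedo, G. and Hennebelle, U. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

Guruswami, V., Haeupler, B., and Shahrasbi, A. Optimally resilient codes for list-decoding from insertions and deletions. *STOC*, 2020. arXiv:1909.10683.

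Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 43(4), 2006.

Jiang, T. and Li, M. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.*, 24(5), 1995.

Kalyanasundaram, B. and Pruhs, K. Speed is as powerful as clairvoyance. *J. ACM*, 47(4), 2000.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.

Peng, B. and Chen, W. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.

Valente, T. W. Network interventions. *Science*, 337(6090), 2012.

van den Berg, J. and Kesten, H. Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.*, 3(1), 1993.

## A. Deferred proofs

Fix $\delta\le\varepsilon/(14\sigma)$ with $1/\delta$ a positive integer, and put $\eta=\delta/8$. Constants may depend on $\mathbf P$ and $\delta$. Fix a rational optimal $y$ in (1). We use only the types with $y_a>0$, and let $A$ be their number.

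### A.1. Letters

A *run* of type $a$ and *duration* $u$ is a directed path of $\bar p_au$ edges of type $a$. We arrange that $u$, $\delta u$ and $\bar p_au$ are integers. Inner nodes of a run are not seeds and have no other incident edges. A run *starts* when its first node becomes active and *ends* when its last edge first fires.

A *word* is a concatenation of runs, and its duration is the sum of theirs. Given a message sequence, an interval $I$ of rounds *serves* a run if

$$\sum_{t\in I}r_a(\ell_t)\ge(1-\eta)u.$$

It serves a word if it contains successive disjoint subintervals that serve the runs in order.

**Lemma A.1 (Concentration).** *Each of the following has probability at most $\exp(-\eta^2\bar p_au/2)$.*

1. *Under an arbitrary policy, the run ends, but the rounds between its start and its end do not serve it.*
2. *From any state in which the run has started, it has not ended after $(1+\delta)u$ rounds of a best message for $a$.*

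*Proof.* Let $d=\bar p_au$. Let $X_t$ count the edges of the run that have fired by time $t$. Let $Y_t$ be the sum of $p_a(\ell_s)$ over the rounds $s\le t$ in which the run is in progress.

Put $z=1/(1-\eta)$. Since $1+(z-1)p\le e^{(z-1)p}$, the process $z^{X_t}e^{-(z-1)Y_t}$ is a nonnegative supermartingale starting at 1. In event 1 it reaches at least $z^de^{-\eta d}\ge e^{\eta^2d/2}$, so the maximal inequality gives the bound.

Event 2 has probability at most $\Pr[\mathrm{Bin}((1+\delta)u,\bar p_a)<d]\le e^{-\delta^2d/(2+2\delta)}$. ∎

**Lemma A.2 (Letters).** *There is a constant integer $C$ with the following property. Given $W\ge M\ge2$, one can construct in time $\mathrm{poly}(W)$ a set of $M$ words, called letters, of common duration $\Lambda$ with $2/\delta\le\Lambda=O(\log^2W)$, such that:*

1. *for every message sequence, an interval of at most $\Delta:=\lfloor(1-3\delta)\sigma\Lambda\rfloor$ rounds serves at most $C$ letters;*
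2. *the bounds in Lemma A.1, summed over all runs in any $W$ copies of letters, total at most $\delta/2$.*

*Proof.* **Step 1: tones.** Fix an integer $Q>2(\sigma+4A)/\delta$, and let $C_1=\lceil(A\sigma/\eta)^2\rceil$. For integers $J$ and $g\ge2/\delta$ chosen below, put

$$g_j=gQ^{2j},\qquad u_j=gQ^{2j-1},\qquad U=g_J.$$

For $j\in[J]$, a *$j$-cycle* consists of one run of each type $a$, of duration $y_au_j$, in a fixed order. *Tone $j$* is the concatenation of $U/u_j$ such cycles. We claim that an interval $I$ with $|I|\le(1-\delta)\sigma U$ serves at most $C_1$ tones, whatever $J$ is.

Let $f(t)=(r_a(\ell_t))_a\in[0,1]^A$. For $0\le j\le J$, divide $I$ from the left into *level-$j$ cells* of $g_j$ rounds, the last possibly shorter. Let $f_j$ be the average of $f$ on each such cell. The partitions are nested, so the differences $f_{j-1}-f_j$ are orthogonal, and their squared norms sum to at most $A|I|$. Put

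$$E_j=\sum_{t\in I}\|f_{j-1}(t)-f_j(t)\|_1 .$$

By Cauchy–Schwarz, $\sum_jE_j^2\le(A|I|)^2\le(A\sigma U)^2$. Hence at most $C_1$ indices have $E_j>\eta U$.

Suppose that $E_j\le\eta U$ and that $I$ serves tone $j$. For a run of type $a$ served by the subinterval $I'$, define its error as

$$e=\eta y_au_j+2g_{j-1}+\sum_{t\in I'}\|f_{j-1}(t)-f_j(t)\|_1 .$$

The sums of $f$ and $f_{j-1}$ agree on whole level-$(j-1)$ cells, and $I'$ meets at most two such cells partially. Therefore

$$\sum_{t\in I'}f_j(t)_a\ge y_au_j-e.\tag{5}$$

The errors of all runs of the tone sum to at most $(2\eta+2A/Q)U$.

Consider a cycle served entirely inside one level-$j$ cell. There $f_j$ is a constant vector $c$, and $\sum_ay_ac_a\le1/\sigma$ by (1). Let $d_a$ and $e_a$ be the subinterval length and the error of the cycle's run of type $a$. Put $\psi_a=(2\sigma-\sigma^2c_a)_+\le2\sigma$. Since $(1-\sigma c_a)^2\ge0$, we have $c_a\psi_a\le1$. By (5),

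$$\sum_ad_a\ \ge\ \sum_ad_ac_a\psi_a\ \ge\ u_j\sum_ay_a(2\sigma-\sigma^2c_a)-2\sigma\sum_ae_a\ \ge\ \sigma u_j-2\sigma\sum_ae_a .$$

There are at most $\sigma U/(Qu_j)$ boundaries between level-$j$ cells, and each is straddled by at most one cycle. The other cycles have total duration at least $(1-\sigma/Q)U$. Summing over them gives

$$|I|\ge\sigma U\Big(1-\frac{\sigma+4A}{Q}-4\eta\Big)>(1-\delta)\sigma U.$$

This contradiction proves the claim.

**Step 2: concatenation.** Put

$$C_2=\lceil2\sigma\rceil C_1,\qquad C=2C_2/\delta+1,\qquad J=8^{C/\delta},\qquad q=\lceil\log_2M\rceil.$$

A string in $[J]^q$ has a common subsequence of length at least $\delta q/C$ with at most $4^qJ^{q-\delta q/C}=2^{-q}J^q$ strings. Greedy selection therefore finds, in time $\mathrm{poly}(M)$, a set of $M$ strings whose pairwise common subsequences are shorter than $\delta q/C$. Replace each symbol by its tone. The resulting words are the letters, and $\Lambda=qU$.

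Divide an interval of at most $\Delta$ rounds into pieces of $\lfloor(1-\delta)\sigma U\rfloor\ge(1-2\delta)\sigma U$ rounds, the last possibly shorter. There are fewer than $(1-\delta)q$ boundaries, and so at most $q$ pieces. In any served letter, at least $\delta q$ tones are served within single pieces. A tone needs at least $U/2$ rounds, so each piece holds at most $2\sigma$ of these.

Form a string $\Omega$ by writing, for each piece in order, the list of tones it serves $\lceil2\sigma\rceil$ times. By Step 1, $|\Omega|\le C_2q$. Each served letter has a subsequence that occupies at least $\delta q$ indices of $\Omega$. The index sets of two different letters overlap in fewer than $\delta q/C$ places. If $C$ letters were served, inclusion–exclusion would give $|\Omega|\ge C\delta q/2>C_2q$. This proves part 1.

**Step 3: scale.** A letter has $O(q)$ runs, each with $\Omega(g)$ edges. Take $g=\Theta(\log W)$ sufficiently large, and divisible by a constant that ensures integrality. This gives part 2. ∎

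### A.2. Barriers

Put $m=2C/\delta$. Suppose each letter is assigned a *position* in $[L]$, and fix a message sequence. A *fast route* consists of letters $w_1,\dots,w_L$ and times

$$0=s_1\le\dots\le s_{L+1}\le(1-2\delta)L\Delta$$

such that $w_i$ has position $i$ and is served by $(s_i,s_{i+1}]$. Families of sets below may contain repetitions.

**Lemma A.3 (Barriers).** *Every message sequence determines a family of at least $\delta L/2$ sets of letters, called barriers, such that:*

1. *each barrier has at most $m$ letters, and each position occurs in at most $m$ barriers;*
2. *for every fast route, every barrier contains some $w_i$ with $s_{i+1}-s_i<\Delta$.*

*Proof.* An *entry* is a pair $(t,w)$ with $0\le t<L$ such that $(t\Delta,(t+1)\Delta]$ serves the letter $w$. There are at most $CL$ entries. Call a position *light* if its letters occur in at most $C/\delta$ entries. More than $(1-\delta)L$ positions are light.

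Let $c_i$ be the number of light positions smaller than $i$. Give an entry $(t,w)$ at a light position $i$ the *height* $c_i-t$. For integers $0\le h<\lceil\delta L\rceil$, let $D_h$ be the set of letters in entries of height $h$. Since $\sum_h|D_h|\le CL$, at least $\delta L/2$ of these sets have size at most $m$. These are the barriers, and part 1 follows.

Given a fast route, put $t_i=\lfloor s_i/\Delta\rfloor$ and $h_i=c_i-t_i$. Then $h_1=0$ and $h_{L+1}>\delta L$. Also $h_{i+1}\le h_i+1$, with equality only if $i$ is light and $t_{i+1}=t_i$. So for each $0\le h<\lceil\delta L\rceil$, some $i$ has $h_i=h$ and $h_{i+1}=h+1$. For this $i$, the pair $(t_i,w_i)$ is an entry of height $h$, and $s_{i+1}-s_i<\Delta$. ∎

### A.3. From one stage to a whole network

A *stage* is an acyclic network of letters and neutral edges, with an *entrance*, an *exit* and a reference time $\Theta\ge2/\delta$. Its *crossing time* is the time from activation of the entrance to activation of the exit. A crossing is *quick* if it takes at most $(1-6\delta)\sigma\Theta$ rounds. Since $\Delta\ge(1-4\delta)\sigma\Lambda$, we have

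$$(1-6\delta)\sigma L\Lambda\le(1-2\delta)L\Delta.\tag{6}$$

We always take $W$ in Lemma A.2 to be at least the number of copies of letters in one stage. An execution of a stage is *regular* if event 1 of Lemma A.1 occurs for none of its runs. Under any policy, this has probability at least $1-\delta/2$.

From an active node, trace back to the entrance along edges that caused first activations. In a regular execution, each letter on this path is served by the rounds between the activation times of its endpoints.

Given a stage with $s$ nodes, build an $n$-node network as follows. Chain $H=\lceil(3/\delta)\ln n\rceil$ copies, identifying each exit with the next entrance. Seed the first entrance. Attach all remaining nodes as leaves of the last exit, using neutral edges of probability 1. Set $T=\lfloor(1+6\delta)\Theta H\rfloor$.

**Lemma A.4 (Amplification).** *Suppose $n$ is large and $sH\le\varepsilon n/2$.*

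1. *If a policy for the stage has crossing time with mean at most $(1+4\delta)\Theta$ and variance $O(\Theta^2)$, then using it in each copy gives $O_T\ge(1-\varepsilon)n$.*
2. *Suppose that under $\pi$, each copy is crossed quickly with probability at most $\delta$, conditionally on the history up to activation of its entrance. Then $O_{(\sigma-\varepsilon)T}(\pi)\le sH+1$.*

*Proof.* In part 1 the crossing times are independent. By Chebyshev's inequality, their sum is at most $(1+5\delta)\Theta H\le T-1$ with probability $1-O(1/H)$. One further round recruits all leaves, of which there are at least $(1-\varepsilon/2)n$.

In part 2, the number of quick crossings is stochastically dominated by $\mathrm{Bin}(H,\delta)$. It is below $2\delta H$ except with probability $e^{-\delta H/3}\le1/n$. In that case, reaching the last exit takes more than

$$(1-2\delta)(1-6\delta)\sigma\Theta H\ge(1-8\delta)\sigma\Theta H\ge(\sigma-\varepsilon)T$$

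rounds, where the last step uses $\varepsilon\ge14\delta\sigma$. No leaf is then recruited in time. ∎

When an entrance becomes active, the rest of its copy is inactive. Until the exit is reached, the other copies only supply the policy with additional randomness. It therefore suffices to analyze one stage against randomized policies, with time measured from activation of its entrance.

### A.4. Proof of Theorem 4.1

We use two known results.

**Gap satisfiability** (Feige, 1998). Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\zeta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\zeta$ fraction of the clauses.

**Expander walks** (Ajtai et al., 1987; see Hoory et al., 2006, Section 3). Fix $\zeta>0$. Given $\mu$ and $\beta\in(0,1/2)$, one can construct in time $\mathrm{poly}(\mu/\beta)$ sets $K_1,\dots,K_L\subseteq[\mu]$ of size $O(\log(1/\beta))$ such that every set of at least $\zeta\mu/2$ elements is disjoint from at most $\beta L$ of them.

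**Construction.** Let the formula have $\nu$ variables and $\mu=5\nu/3$ clauses. Construct sets of clauses $K_1,\dots,K_L$ as above, with

$$\beta=\frac{\delta}{4m(4\nu)^m}.$$

A *view at position $i$* is an assignment to the variables of the clauses in $K_i$ that satisfies all those clauses. There are polynomially many views. Using Lemma A.2, identify each view with its own letter, at that position. Two partial assignments *conflict* if they disagree on a common variable.

Choose a constant integer $b$ such that $\xi:=(1-\zeta/6)^b$ satisfies $2^m\xi\le\delta^2/(2\sigma)$. Put $\Theta=L\Lambda$ and $N=\nu^{mb}$. The stage has the following parts.

- For each tuple $Z\in[\nu]^{mb}$ of variables, there is a *checker* node $c_Z$.
- For each $Z$ and each assignment $\alpha$ to its variables, there is a *track* with $L+1$ junction nodes. The first junction is the entrance, the last is $c_Z$, and the others belong to this track alone.
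- Between junctions $i$ and $i+1$ of the track, there is, in parallel, one copy of each letter at position $i$ that does not conflict with $\alpha$. There may be none.
- Each checker has a neutral edge to the exit, of probability $\theta=1/(\delta\Theta N)$.

The stage has polynomial size and is a subgraph of a two-terminal series-parallel graph. The network of Section A.3 is therefore acyclic and has treewidth at most two.

**Completeness.** Fix a satisfying assignment, and let $w_1,\dots,w_L$ be the views it induces. For every $Z$, the track of the induced assignment to $Z$ contains the word $w_1\cdots w_L$.

In one *pass*, go through the runs of this word in order. For a run of duration $u$, send a best message for $(1+\delta)u$ rounds. A pass takes $(1+\delta)\Theta$ rounds. By Lemmas A.1(2) and A.2(2), it activates all checkers with probability at least $1-\delta/2$, from any state in which the entrance is active. Repeat passes until the exit is active.

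Once all checkers are active, each round activates the exit with probability $1-(1-\theta)^N\ge1/(1+\delta\Theta)$. The mean crossing time is thus at most

$$\frac{(1+\delta)\Theta}{1-\delta/2}+1+\delta\Theta\le(1+4\delta)\Theta .$$

The number of passes needed to activate the checkers and the subsequent wait are both dominated by geometric variables. So the variance is $O(\Theta^2)$, and Lemma A.4(1) applies.

**Soundness.** Now suppose that every assignment violates at least $\zeta\mu$ clauses. Say that a tuple $Z$ *blocks* a family $\mathcal F$ of sets of views if, for every assignment $\alpha$ to $Z$, some member of $\mathcal F$ consists entirely of views that conflict with $\alpha$.

**Lemma A.5 (Random tuples block).** *Let $0\le j\le m$. Let $\mathcal F$ be a family of at least $2m\beta L(4\nu)^j$ sets of views, each of size at most $j$, such that every position occurs in at most $m$ members. A uniformly random $Z\in[\nu]^{jb}$ blocks $\mathcal F$ with probability at least $1-(2^j-1)\xi$.*

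*Proof.* We use induction on $j$. A family with an empty member is always blocked, which covers $j=0$. Otherwise, choose one view from each member.

Call a value of a variable *popular* if at least $|\mathcal F|/(4\nu)$ chosen views assign it to that variable. Call the variable *split* if both its values are popular. Fewer than $|\mathcal F|/2$ chosen views use an unpopular value. The remaining views, which we call *typical*, occupy more than $|\mathcal F|/(2m)\ge\beta L$ positions.

We claim that at least $\zeta\nu/6$ variables are split. Suppose not. Then fewer than $5\zeta\nu/6=\zeta\mu/2$ clauses contain a split variable. Give each variable its popular value if it has exactly one, and an arbitrary value otherwise. This assignment violates at least $\zeta\mu/2$ clauses that contain no split variable.

A typical view at position $i$ agrees with this assignment on all its non-split variables, and it satisfies $K_i$. So $K_i$ contains none of those violated clauses. This holds for more than $\beta L$ positions, contrary to the choice of the sets $K_i$. The claim follows.

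With probability at least $1-\xi$, the first $b$ coordinates of $Z$ therefore include a split variable $z$. Condition on these coordinates. For $c\in\{0,1\}$, form $\mathcal F_c$ from the members whose chosen view sets $z=1-c$, deleting that view from each. Both families have at least $|\mathcal F|/(4\nu)$ members, so they satisfy the hypothesis for $j-1$.

Except with probability $2(2^{j-1}-1)\xi$, the remaining coordinates block both families. In that case $Z$ blocks $\mathcal F$: an assignment with $z=c$ conflicts with every view in some member of $\mathcal F_c$, and also with the view deleted from that member. The total failure probability is at most $(2^j-1)\xi$. ∎

Fix any policy and any regular execution. Apply Lemma A.3 to the messages actually sent. Both Lemma A.3 and Lemma A.5 apply to every message sequence, so it does not matter that the messages were chosen adaptively. There are at least $\delta L/2=2m\beta L(4\nu)^m$ barriers. Hence all but at most $\delta^2N/(2\sigma)$ tuples $Z$ block them.

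If $c_Z$ is active by time $(1-2\delta)L\Delta$, tracing back from it gives a fast route within one track. Every barrier then contains a view that does not conflict with that track's assignment, so $Z$ does not block the barriers. Thus at most $\delta^2N/(2\sigma)$ checkers are active by that time.

By (6), a quick crossing requires one of two events. Either the execution is irregular, or, within the first $\sigma\Theta$ rounds, the exit is activated in a round that begins with at most $\delta^2N/(2\sigma)$ active checkers. A union bound gives

$$\Pr[\text{quick}]\le\frac\delta2+\sigma\Theta\cdot\frac{\delta^2N}{2\sigma}\cdot\theta=\delta.\tag{7}$$

So Lemma A.4(2) applies. Finally, take $n$ polynomially large, so that $sH+1\le\min(n^\varepsilon,\varepsilon n/2)$ and $T\le n$. This proves the theorem. ∎

### A.5. Proof of Corollary 4.2

For (A), use the target $\lceil n/2\rceil$ in Theorem 4.1.

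For (B), apply the theorem with some $\varepsilon'<\min(\varepsilon,\sigma-1)$. Then $(\sigma-\varepsilon')T\ge T$, so the gap in $\mathrm{OPT}(T)$ is $\Omega(n^{1-\varepsilon'})$. For the discounted objective, use the horizon $T'=\lfloor(\sigma-\varepsilon')T\rfloor$ and $\gamma=1-1/T'$. A node recruited by time $T$ contributes at least $(T'-T)/e=\Omega(T')$, and no node contributes more than $T'$. The gap is again $\Omega(n^{1-\varepsilon'})$.

For (C), use one stage from Section A.4, with $v$ its exit. The optimum is at most $(1+4\delta)\Theta$ in the YES case. By (7), it is at least $(1-7\delta)\sigma\Theta$ in the NO case. The ratio is at least $(1-11\delta)\sigma>\sigma-\varepsilon$. ∎

### A.6. Proof of Theorem 4.3

Take $L$ letters, one per position, where $L$ is a constant chosen below. The stage is a path consisting of these letters in order, each followed by a neutral edge of probability $1/(\delta\Lambda)\le1/2$. Put $\Theta=L\Lambda$.

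Only one edge of the path leads from an active node to an inactive one, and greedy sends a best message for it. Its crossing time is a sum of independent geometric variables, with mean $(1+\delta)\Theta$ and variance at most the square of this mean. So Lemma A.4(1) applies.

Now fix a calendar. Condition on its random choices and on the history up to activation of the entrance. The remaining messages, and hence the barriers, are then fixed.

Say that position $i$ *stalls* if the first $\Delta$ attempts of the neutral edge after letter $i$ all fail. Sampling these attempts in advance shows that stalls are independent. Each has probability

$$\big(1-1/(\delta\Lambda)\big)^\Delta\ge e^{-2\sigma/\delta}.$$

By (6), a quick regular crossing gives a fast route. Here $s_i$ is the activation time of the first node of letter $i$, and $s_{L+1}$ is that of the exit. By Lemma A.3(2), every barrier then contains a position that does not stall.

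A barrier shares a position with at most $m^2$ others. We can therefore select at least $\delta L/(2m^2+2)$ barriers with pairwise disjoint sets of positions. It follows that

$$\Pr[\text{quick}]\le\frac\delta2+\big(1-e^{-2\sigma m/\delta}\big)^{\delta L/(2m^2+2)}.$$

Since $m$ does not depend on $L$, this is at most $\delta$ for a large constant $L$. The stage has constant size, so $T=O(\log n)$, and Lemma A.4(2) bounds the expected recruitment by $O(\log n)$. ∎

### A.7. Proof of Theorem 4.4

The stage has $m=2C/\delta$ distinct letters that start at the entrance and are otherwise disjoint. The end of one uniformly random letter is joined to the exit by a neutral edge of probability 1. Make this choice independently in each copy, and put $\Theta=\Lambda$. The resulting network is a tree.

A policy that knows the choice can send best messages along the chosen letter. Its crossing time has mean $\Lambda+1$ and variance $O(\Lambda^2)$. So Lemma A.4(1) applies to every tree in the distribution.

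For a local policy, couple the execution with one in which no letter is joined to the exit. Define the policy arbitrarily on impossible histories. The second execution is independent of the choice, and the two agree until the end of the chosen letter becomes active.

A quick crossing requires this to happen within $\Delta$ rounds. If the second execution is regular, it reaches the ends of at most $C$ letters in that time, by Lemma A.2(1). Hence

$$\Pr[\text{quick}]\le\delta/2+C/m=\delta .$$

The stage has constant size, and Lemma A.4(2) completes the proof. ∎

## B. Proof of Theorem 5.1

Let $\bar p_e=\max_\ell p_e(\ell)$. In the *ideal process*, every edge with an active tail fires with probability $\bar p_e$ in every round. Let $\bar\tau_v$ be the activation time of $v$ in this process. Using a common uniform variable for each edge and round couples it with any policy so that $\bar\tau_v\le\tau_v$. It suffices to compare $\pi_x$ with the ideal process.

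For an active set $\mathbf S$, let $\mathbf S'$ be the active set after one round of $\pi_x$. Let $\bar{\mathbf S}$ be the active set after one ideal round.

**Lemma B.1 (One round).** *For every set of nodes $\mathbf R$,*

$$\Pr[\mathbf S'\cap\mathbf R\ne\emptyset]\ge\Big(1-\frac1\sigma\Big)\mathbb 1[\mathbf S\cap\mathbf R\ne\emptyset]+\frac1\sigma\Pr[\bar{\mathbf S}\cap\mathbf R\ne\emptyset].$$

*Proof.* If $\mathbf S$ meets $\mathbf R$, both sides equal 1. Otherwise, order the edges from $\mathbf S$ to $\mathbf R$ and decompose according to the first that fires. By (3), the left side is

$$\sum_\ell x_\ell\sum_e p_e(\ell)\prod_{e'<e}(1-p_{e'}(\ell))\ \ge\ \frac1\sigma\sum_e\bar p_e\prod_{e'<e}(1-\bar p_{e'})\ =\ \frac1\sigma\Pr[\bar{\mathbf S}\cap\mathbf R\ne\emptyset].\qquad∎$$

*Proof of Theorem 5.1.* Let $F_t(\mathbf S)$ be the probability that the ideal process, started from $\mathbf S$, has activated $v$ after $B_t$ rounds. Let $G_t(\mathbf S)$ be the probability that $\pi_x$ has done so after $t$ rounds.

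Sample $B_t$ and all edge trials of the ideal process in advance. Let $\mathbf R_t$ consist of $v$ and the nodes from which $v$ can be reached along successful trials in strictly increasing rounds, up to round $B_t$. The law of $\mathbf R_t$ does not depend on $\mathbf S$, and

$$F_t(\mathbf S)=\Pr[\mathbf S\cap\mathbf R_t\ne\emptyset].$$

We have $G_0=F_0$. If $G_t\ge F_t$ everywhere, then averaging Lemma B.1 over an independent copy of $\mathbf R_t$ gives

$$G_{t+1}(\mathbf S)=\mathbb E[G_t(\mathbf S')]\ge\mathbb E[F_t(\mathbf S')]\ge\Big(1-\frac1\sigma\Big)F_t(\mathbf S)+\frac1\sigma\mathbb E[F_t(\bar{\mathbf S})]=F_{t+1}(\mathbf S).$$

By induction, $\Pr_{\pi_x}[\tau_v\le t]\ge\Pr[\bar\tau_v\le B_t]$, which proves (4).

For part 2, summing (4) over nodes gives $O_t(\pi_x)\ge\Pr[B_t\ge T]\cdot\mathrm{OPT}(T)$. Since $\mathbb E[B_t]\ge(1+\varepsilon)T$, the Chernoff bound gives $\Pr[B_t<T]\le e^{-\varepsilon^2T/(2+2\varepsilon)}$.

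For parts 1 and 3, let $Y$ be the time of the $\bar\tau_v$-th success in an independent sequence of Bernoulli$(1/\sigma)$ trials, with $Y=\infty$ if $\bar\tau_v=\infty$. Then $\Pr[Y\le t]=\Pr[\bar\tau_v\le B_t]$. So under $\pi_x$, the time $\tau_v$ is stochastically at most $Y$. Moreover, $\mathbb E[Y\mid\bar\tau_v]=\sigma\bar\tau_v$. Taking expectations proves part 1. Jensen's inequality gives

$$\mathbb E_{\pi_x}[\phi(\tau_v/\sigma)]\ge\mathbb E[\phi(Y/\sigma)]\ge\mathbb E[\phi(\bar\tau_v)]\ge\mathbb E_\pi[\phi(\tau_v)],$$

which proves part 3. ∎
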